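\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\J}{\mathsf{J}}
\DeclareMathOperator{\Rad}{Rad}

\title{How Much Does Differentiation Cost a Network?\\
A Short Proof of the Generalization Bounds for PINNs and XPINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Jagtap, Karniadakis and Kawaguchi compared physics-informed neural networks (PINNs) with their domain-decomposed extension (XPINNs) through a prior and a posterior generalization bound. Their proof builds separate layer-by-layer covers for a network, its gradient, and each term of its Hessian. We give a short proof of both bounds. After rescaling the derivatives, the activation of a depth-$L$ network acts on the triple (value, gradient, second-order term) as a $(1+1/L)$-Lipschitz map. One cover therefore handles all three at once. The resulting posterior bound has smaller constants, and the factor $L^2$ caused by differentiation becomes $L$. The prior bound follows by comparison with the zero network, without any approximation theory. We use the conventions of the original proofs, and show by two examples that their conventions on the loss cannot be dropped.
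\end{abstract}

\section{Introduction}

Neural networks are widely used to solve partial differential equations (PDEs). A PINN \cite{raissi} is trained to satisfy the equation and the boundary condition at sampled points. An XPINN \cite{xpinn} splits the domain and trains one network on each piece. For both, one wants a small error on the sample to imply a small error on average over the domain. This is harder than in regression because the loss contains derivatives of the network.

Luo and Yang \cite{luo} treated this question for two-layer networks. Hu, Jagtap, Karniadakis and Kawaguchi \cite{hu} treated arbitrary depth. Their main results are a prior bound in terms of the Barron norm of the solution, and a posterior bound in terms of the spectral and $(2,1)$ norms of the trained weights \cite[Theorems 3.1 and 3.2]{hu}. They expand the gradient and Hessian into products of matrices and run the covering argument of Bartlett, Foster and Telgarsky \cite{bft} three times, each run drawing on the earlier ones. Their prior bound also uses an $H^2$ approximation theorem for multi-layer Barron spaces and the trace theorem. We know of no shorter proof in the literature.

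In this paper, we replace the Hessian expansion and both derivative covers by one calculus lemma. It is known from automatic differentiation that the value, the gradient and a second-order operator can be propagated together through a network \cite{fl,dof,kfac}. The activation then becomes a map on triples. A Lipschitz constant such as $2$ for this map would cost a factor exponential in the depth. We show that scaling the triple brings the constant down to $1+1/L$, so that all layers together cost at most $e$. What remains is the argument of \cite{bft} for an undifferentiated network, which we give in full. For the prior bound, comparing the minimizer with the zero network is enough. The only outside results used are the textbook facts in Appendix~\ref{app:prelim}.

Section 2 fixes the notation. Section 3 states the assumptions and the bounds, and compares them with those of \cite{hu}. Section 4 gives the two examples, and Section 5 concludes. The proofs and related work are in the appendices.

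\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. As in \cite{hu}, $\|W\|_{2,1}$ is the sum of the Euclidean norms of the rows of $W$, and $\|W\|_{1,\infty}$ is the largest $\ell_1$ norm of a row.

\subsection{PDE Problem}

Let $\Omega=(-1,1)^d$, and let $u^*$ solve $\cL u^*=f$ in $\Omega$ and $u^*=g$ on $\partial\Omega$, where
\[
\cL v=\sum_{\alpha,\beta=1}^d A_{\alpha\beta}(x)\,v_{x_\alpha x_\beta}+\sum_{\alpha=1}^d b_\alpha(x)\,v_{x_\alpha}+c(x)\,v .
\]

\subsection{PINN and XPINN}

The sample consists of $n_b\ge2$ independent uniform points $x_{b,i}\in\partial\Omega$ and $n_r\ge2$ independent uniform points $x_{r,i}\in\Omega$. For a loss function $\ell$ and a network $u_\theta$, put
\[
R_{S\cap\partial\Omega}(\theta)=\frac1{n_b}\sum_{i}\ell\big(u_\theta(x_{b,i}),g(x_{b,i})\big),\qquad
R_{S\cap\Omega}(\theta)=\frac1{n_r}\sum_{i}\ell\big(\cL u_\theta(x_{r,i}),f(x_{r,i})\big).
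\]
Their sum is the training loss $R_S(\theta)$. Replacing the averages by expectations gives $R_{D\cap\partial\Omega}$ and $R_{D\cap\Omega}$. The quantities to be bounded are the gaps
\[
G_b=R_{D\cap\partial\Omega}-R_{S\cap\partial\Omega},\qquad G_r=R_{D\cap\Omega}-R_{S\cap\Omega}.
\]
An XPINN has one network, with these losses, on each of $N_D$ subdomains. Interface penalties couple the networks during training.

\subsection{Neural Networks}

Fix a depth $L$ and widths $m_0=d,m_1,\dots,m_L=1$, and let $h=\max_l m_l$. For $\theta=(W^1,\dots,W^L)$ with $W^l\in\R^{m_l\times m_{l-1}}$, define
\[
z^1(x)=W^1x,\qquad z^{l+1}(x)=W^{l+1}\sigma(z^l(x)),\qquad u_\theta=z^L .
\]
The path norm is $\|\theta\|_\cP=\sum_{i_0,\dots,i_{L-1}}|W^L_{1,i_{L-1}}\cdots W^1_{i_1,i_0}|$. For numbers $M(l),N(l)\ge1$, let $\NN_{M,N}$ be the class of networks with $\|W^l\|_2\le M(l)$ and $\|W^l\|_{2,1}\le M(l)N(l)$ for all $l$. We abbreviate
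\[
P=\prod_{l=1}^LM(l),\qquad Q=\Big(\sum_{l=1}^LN(l)^{2/3}\Big)^{3/2},\qquad
\Lambda(n)=PQ\sqrt{d\log(2h^2)}\;\frac{\log n}{\sqrt n}.
\]

\subsection{Generalized Barron Space}

We need only the definition of the tree-like spaces \cite{ew,hu}. The space $\cW^1$ consists of the functions $w\cdot x$, with norm $\|w\|_1$. (Another norm, or a bias term, would change only the unspecified constants in Theorem~\ref{thm:prior}.) The space $\cW^{l+1}$ consists of the functions $\int\sigma\circ v\,d\mu(v)$, where $\mu$ is a finite signed Borel measure on the unit ball of $\cW^l$. The norm is the infimum of the total variation of $\mu$ over all such representations.

\section{Theory}

\begin{assumption}\label{as:op}
The matrix $A(x)$ is symmetric, and the coefficients are measurable with $|A_{\alpha\beta}|,|b_\alpha|,|c|\le K$ on $\overline\Omega$ for some $K>0$.
\end{assumption}

\begin{assumption}\label{as:conv}
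(i) $\sigma(0)=0$, and $\sigma,\sigma',\sigma''$ are $1$-Lipschitz.
(ii) For some $B\ge2$ and every value $y$ of $f$ or $g$, the function $\ell(\cdot,y)$ is $4$-Lipschitz, takes values in $[0,B]$, and vanishes at $y$.
\end{assumption}

Both are in force throughout. Assumption~\ref{as:op} is \cite[Assumption 3.1]{hu} without its Lipschitz condition on the coefficients.

Assumption~\ref{as:conv} records conventions that Hu et al.\ impose in their appendices and omit from their theorem statements. Part (i) lists the properties of the sine activation used in their Appendix C.1. That appendix also truncates predictions to $[-1,1]$ and takes targets bounded by $1$. Their Appendix D then uses the bound $\frac12(y'-y)^2\le2$ and the Lipschitz constant $4$. \emph{Their setting is thus the case $B=2$.} The truncated square loss without the factor $\frac12$ is the case $B=4$. Section 4 shows that their posterior bound, as printed, is false without truncation, and also false for $B=4$.

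\subsection{A Prior Generalization Bound (Theorem \ref{thm:prior})}

As in \cite[Appendix D.1]{hu}, training takes place in the set $\Theta$ of parameters with $\|W^l\|_{1,\infty}\le1$ for all $l<L$.

\begin{theorem}[Prior bound]\label{thm:prior}
Let $u^*\in\cW^L$ and $\delta\in(0,1)$. Let $\lambda=3(2KC_\Omega+1)L^2/m$, where $1\le m\le h$ and $C_\Omega>0$ depends only on $\Omega$. Let $\theta^*$ minimize $R_S(\theta)+\lambda\|\theta\|_\cP^2$ over $\Theta$. With probability at least $1-\delta$,
\begin{align*}
G_b(\theta^*)&\le 8\|u^*\|_{\cW^L}\frac{C(h)\log n_b}{\sqrt{n_b}}+B\sqrt{\frac{\log(2/\delta)}{n_b}},\\
G_r(\theta^*)&\le 8\|u^*\|_{\cW^L}^3\frac{C(h,K)\log n_r}{\sqrt{n_r}}+B\sqrt{\frac{\log(2/\delta)}{n_r}}.
\end{align*}
At the fixed depth $L$, the constants depend only on the indicated arguments.
\end{theorem}

For $B=2$ this is \cite[Theorem 3.1]{hu}. In that paper the hidden widths are powers of $m$, with $h\ge m^{L-1}$. Apart from the degenerate case $m=1$, the depth is then itself bounded in terms of $h$.

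\subsection{A Posterior Generalization Bound (Theorem \ref{thm:post})}

For a class $\mathcal F$ and points $S=(x_1,\dots,x_n)$, the Rademacher complexity is
$\Rad(\mathcal F;S)=\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_i\epsilon_iF(x_i)$,
where the $\epsilon_i$ are independent uniform signs. We write $\cL\mathcal F=\{\cL F:F\in\mathcal F\}$.

\begin{lemma}[Networks and their derivatives]\label{lem:rad}
For any $n\ge2$ points $S$ in $\overline\Omega$,
\[
\Rad(\NN_{M,N};S)\le8\Lambda(n),\qquad
\Rad(\cL\NN_{M,N};S)\le8K\big[1+8d(L-1)P^2\big]\Lambda(n).
\]
\end{lemma}

Given $\theta$, set $M(l)=\lceil\|W^l\|_2\rceil$ and $N(l)=\lceil\|W^l\|_{2,1}/\|W^l\|_2\rceil$, both read as $1$ if $W^l=0$. These determine $P$, $\Lambda$ and
\[
\delta(M,N)=\delta\Big/\prod_{l=1}^LM(l)(M(l)+1)N(l)(N(l)+1).
\]

\begin{theorem}[Posterior bound]\label{thm:post}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ satisfies
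\begin{align*}
G_b(\theta)&\le64\Lambda(n_b)+B\sqrt{\frac{\log(2/\delta(M,N))}{2n_b}},\\
G_r(\theta)&\le64K\big[1+8d(L-1)P^2\big]\Lambda(n_r)+B\sqrt{\frac{\log(2/\delta(M,N))}{2n_r}}.
\end{align*}
\end{theorem}

In our notation, \cite[Theorem 3.2]{hu} states that a minimizer of $R_S$ satisfies
\begin{align}
G_b&\le\frac{32}{n_b^{3/2}}+144\Lambda(n_b)+2\sqrt{\frac{\log(2/\delta(M,N))}{2n_b}},\label{eq:hu}\\
G_r&\le\frac{64K+32d(L-1)K}{n_r^{3/2}}+144K\big[1+\sqrt2LP+\sqrt2d(L^2-1)P^2\big]\Lambda(n_r)
+2\sqrt{\frac{\log(2/\delta(M,N))}{2n_r}}.\notag
\end{align}
Since $512(L-1)\le144\sqrt2(L^2-1)$ for every integer $L\ge1$, Theorem~\ref{thm:post} with $B=2$ implies both inequalities term by term.

\subsection{Comparing XPINN and PINN}

The proof of Theorem~\ref{thm:post} works for any sampling distributions on $\overline\Omega$. Its conclusion is uniform in $\theta$, so coupling the networks during training does no harm. We may therefore apply it on each subdomain with $\delta/N_D$ in place of $\delta$, and average the results. This gives the XPINN bound that \cite{hu} compares with the PINN bound: each subnetwork has fewer sample points, but may have smaller norms.

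\section{Analytical Examples}

These examples explain Assumption~\ref{as:conv}(ii). They are not used in the proofs.

\subsection{Case where the Loss Is Not Truncated}

Take the square loss, $L=2$, one sine neuron, $\cL=\Delta$, $f=g=0$ and $d>n_b+n_r$. Some unit vector $w$ is orthogonal to all sample points. For every $a\ge1$, the network $a\sin(w\cdot x)$ then has zero training loss. Its boundary risk is a positive multiple of $a^2$, while the right side of \eqref{eq:hu} is $O(a)$. Thus \eqref{eq:hu} fails for large $a$.

\subsection{Case where the Loss Has Range $[0,4]$}

Take the truncated square loss without the factor $\frac12$, and let $d=L=1$, $\cL v=v''$ and $u^*=1$. With probability $2^{-n_b}$, all boundary points equal $+1$. The network $u(x)=x$ then has zero training loss and $G_b=2$. For $\delta=2^{-n_b-1}$, the right side of \eqref{eq:hu} tends to $\sqrt{2\log2}<2$ as $n_b\to\infty$. For large $n_b$, the bound therefore fails with probability at least $2\delta$. The coefficient of its last term must depend on the range of the loss.

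\section{Conclusion}

With suitably scaled derivatives, a differentiated network is an ordinary network with vector-valued neurons and an almost contractive activation. One cover then gives the posterior bound of Hu et al., with one power of the depth saved. Their prior bound needs only the zero network as a competitor. As in \cite{hu}, its constants depend on the width in an unspecified way.

\appendix

\section{Preliminary: Learning Theory}\label{app:prelim}

On $\R^n$ we use the norm $\|v\|_n^2=\frac1n\sum_iv_i^2$, and we identify a class with its set of value vectors on $S$. We use two standard facts.

\medskip\noindent
\textbf{(F1)} \emph{The Rademacher bound with contraction} (\cite[Theorem 3.3]{mohri}, \cite[Lemma 26.9]{ssbd}). Let $\ell$ take values in $[0,B]$ and be $4$-Lipschitz in its first argument. Fix a target function and draw $n$ i.i.d.\ points. With probability at least $1-\delta$, the expected loss of every $F\in\mathcal F$ exceeds its empirical loss by at most
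$8\sup_S\Rad(\mathcal F;S)+B\sqrt{\log(1/\delta)/(2n)}$.

\medskip\noindent
\textbf{(F2)} \emph{Massart's lemma} \cite[Theorem 3.7]{mohri}. If $V\subset\R^n$ is finite and $\|v\|_n\le a$ on $V$, then $\Rad(V)\le a\sqrt{2\log|V|/n}$.

\medskip
Fact (F2) gives Dudley's chaining bound \cite{dudley} in the following form. Let $V_0=\{0\},V_1,V_2,\dots$ be finite sets such that each $v\in V$ lies within $a4^{-j}$ of some $v_j\in V_j$, for all $j\ge0$. Write $v=(v-v_\nu)+\sum_{j=1}^\nu(v_j-v_{j-1})$. The $j$th increment has norm at most $5a4^{-j}$ and takes at most $|V_j||V_{j-1}|$ values. Hence, for every integer $\nu\ge0$,
\begin{equation}\label{eq:chain}
\Rad(V)\le a4^{-\nu}+5a\sum_{j=1}^\nu4^{-j}\sqrt{\frac{2\log(|V_j||V_{j-1}|)}{n}}.
\end{equation}

\section{Proofs of Rademacher Complexity}

Fix $M,N$ and points $x_1,\dots,x_n\in\overline\Omega$. Put
\[
P_l=M(1)\cdots M(l),\qquad t=\frac1{2\sqrt L},\qquad\tau=\frac tP,\qquad\kappa=1+\frac1L .
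\]

\subsection{The Activation Is Almost a Contraction}

Let $\bar A=A/(Kd)$, so that $\|\bar A\|_2\le\|\bar A\|_F\le1$, and let $\cD v=\sum_{\alpha,\beta}\bar A_{\alpha\beta}v_{x_\alpha x_\beta}$. The \emph{jet} of a scalar function $v$ is
\[
\J v=(v,\ \tau\nabla v,\ \tau^2\cD v)\in\R\times\R^d\times\R .
\]
It is linear in $v$. By the chain rule, $\J(\sigma\circ v)(x)=\Phi_x(\J v(x))$, where
\[
\Phi_x(z,p,q)=\big(\sigma(z),\ \sigma'(z)p,\ \sigma'(z)q+\sigma''(z)\,p^\top\bar A(x)p\big).
\]

\begin{lemma}\label{lem:jet}
Let $E=\{(z,p,q):\|p\|\le t,\ |q|\le t\}$ and $x\in\overline\Omega$.
\begin{enumerate}
\item[(a)] For every network in $\NN_{M,N}$, all the jets $\J z^l_i(x)$ lie in $E$.
\item[(b)] $\Phi_x(0)=0$, and $\Phi_x$ is $\kappa$-Lipschitz on $E$ in the Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives $|\sigma'(z)\pm a\sigma''(z)|\le|\sigma'(z\pm a)|+a^2/2$. Thus
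\begin{equation}\label{eq:landau}
|\sigma'(z)|+a|\sigma''(z)|\le1+a^2/2\qquad(a\ge0).
\end{equation}
Taking $a=|\sigma''(z)|$ and using $|\sigma'|\le1$, we get $(\sigma')^2+(\sigma'')^2/2\le1$.

(a) The Jacobian $\nabla z^l$ has spectral norm at most $P_l$. Let $\gamma$ be the diagonal of $(\nabla z^l)\bar A(\nabla z^l)^\top$. Then $\|\gamma\|\le P_l^2\|\bar A\|_F\le P_l^2$. By Cauchy--Schwarz,
\[
\big(\cD\sigma(z^l_i)\big)^2=\big(\sigma'(z^l_i)\,\cD z^l_i+\sigma''(z^l_i)\,\gamma_i\big)^2\le(\cD z^l_i)^2+2\gamma_i^2 .
\]
Hence $\|\cD z^{l+1}\|^2\le M(l+1)^2(\|\cD z^l\|^2+2P_l^4)$. Since $\cD z^1=0$ and $M(l)\ge1$, induction gives $\|\cD z^l\|^2\le2(l-1)P_l^4$. Therefore $\tau\|\nabla z^l_i\|\le t$ and $\tau^2|\cD z^l_i|\le t^2\sqrt{2L}\le t$.

(b) The set $E$ is convex and $\Phi_x$ is locally Lipschitz, so it suffices to bound the derivative almost everywhere along each segment in $E$. In a unit direction $(\dot z,\dot p,\dot q)$, this derivative is
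\[
\sigma'(z)\,(\dot z,\dot p,\dot q)
+\sigma''(z)\,\big(0,\ p\dot z,\ q\dot z+2p^\top\bar A\dot p\big)
+\zeta\,\big(0,\ 0,\ p^\top\bar Ap\big).
\]
Here $\zeta\in[-1,1]$ is the derivative of $\sigma''(z)$ along the segment. We have $\|p\dot z\|\le t$ and $|q\dot z+2p^\top\bar A\dot p|\le t(|\dot z|+2\|\dot p\|)\le\sqrt5\,t$. By \eqref{eq:landau} with $a=\sqrt6\,t$, the derivative has norm at most
\[
|\sigma'(z)|+\sqrt6\,t\,|\sigma''(z)|+t^2\le1+4t^2=\kappa.\qedhere
\]
\end{proof}

\subsection{One Cover for the Network and Its Derivatives}

Let $\cH=(\R^{d+2})^n$, with squared norm equal to the average of the $n$ squared Euclidean norms. We regard $\J v$ as the element $(\J v(x_1),\dots,\J v(x_n))$ of $\cH$. Put $\Gamma=Q^2\log(2h^2)$. The next proof is the layer-by-layer argument of \cite{bft}, carried out in $\cH$.

\begin{lemma}\label{lem:cover}
Every $u\in\NN_{M,N}$ satisfies $\|\J u\|\le eP\sqrt d$. For each $\varepsilon>0$ there is a set $T\subset\cH$ with $\log|T|\le(\varepsilon^{-2}+1)\Gamma$ such that every such $\J u$ lies within $\varepsilon\,eP\sqrt d$ of $T$.
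\end{lemma}

\begin{proof}
Let $Z^l=(\J z^l_i)_i$, an element of the Hilbert sum $\cH^{m_l}$. Let $Z^0\in\cH^d$ consist of the jets of the coordinate functions, so $\|Z^0\|^2\le d(1+\tau^2)\le\kappa^2d$. Then
\[
Z^l=W^l\Phi(Z^{l-1}),
\]
where $\Phi$ applies $\Phi_x$ to each neuron at each sample point $x$, and is read as the identity when $l=1$. Put $r_0=\sqrt d$ and $r_l=\kappa^lP_l\sqrt d$. Let $\mathcal C_l\subset\cH^{m_l}$ be the closed convex set of elements with norm at most $r_l$ and all entries in $E$. Lemma~\ref{lem:jet} gives $Z^l\in\mathcal C_l$ for $l\ge1$. Since $r_L\le eP\sqrt d$, the first claim follows.

Given positive integers $k_1,\dots,k_L$, we construct sets $T_0=\{Z^0\}$ and $T_l\subset\mathcal C_l$ such that, for every network in the class,
\begin{equation}\label{eq:ind}
|T_l|\le(2h^2)^{k_1+\dots+k_l},\qquad\operatorname{dist}(Z^l,T_l)\le r_l\sum_{j=1}^l\frac{N(j)}{\sqrt{k_j}} .
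\end{equation}
Fix $\hat Z\in T_{l-1}$ and let $Y=\Phi(\hat Z)$, so $\|Y\|\le\kappa r_{l-1}$. Write $e_i\otimes Y_j$ for the element with $Y_j$ in position $i$ and zeros elsewhere. By Cauchy--Schwarz in each row,
\[
W^lY=\sum_{i,j}W^l_{ij}\,e_i\otimes Y_j,\qquad
\sum_{i,j}|W^l_{ij}|\,\|Y_j\|\le\|W^l\|_{2,1}\|Y\|\le N(l)r_l .
\]
So $W^lY$ is a convex combination of the at most $2h^2$ points $\pm N(l)r_l\,e_i\otimes Y_j/\|Y_j\|$, with $0/0$ read as $0$. These points do not depend on $W^l$.

Following Maurey \cite{pisier}, average $k_l$ independent draws from this convex combination. The mean squared distance to $W^lY$ is at most $N(l)^2r_l^2/k_l$. Hence one of the at most $(2h^2)^{k_l}$ possible averages, say $X$, satisfies $\|W^lY-X\|\le N(l)r_l/\sqrt{k_l}$. By Lemma~\ref{lem:jet},
\[
\|Z^l-X\|\le\kappa M(l)\,\|Z^{l-1}-\hat Z\|+N(l)r_l/\sqrt{k_l}.
\]
Let $T_l$ consist of the nearest-point projections onto $\mathcal C_l$ of all the possible averages, for all $\hat Z\in T_{l-1}$. Projection does not increase the distance to $Z^l\in\mathcal C_l$. Choosing $\hat Z$ nearest to $Z^{l-1}$ gives \eqref{eq:ind}.

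Finally, take $k_l=\lceil\varepsilon^{-2}Q^{4/3}N(l)^{2/3}\rceil$ and $T=T_L$. Then $\sum_lN(l)/\sqrt{k_l}\le\varepsilon$. Since $Q^2\ge L^3$, we also have $\sum_lk_l\le\varepsilon^{-2}Q^2+L\le(\varepsilon^{-2}+1)Q^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rad}}

If $L=1$, then $u=w\cdot x$ and $\cL u=w\cdot(b+cx)$ with $\|w\|\le P$. Cauchy--Schwarz bounds the two complexities by $P\sqrt{d/n}$ and $2KP\sqrt{d/n}$. This suffices because $\Lambda(n)\ge\frac12P\sqrt{d/n}$.

Now let $L\ge2$, so that $\Gamma\ge8\log2>4$. Both $u$ and $\cL u$ have the form $\langle\xi(x),\J u(x)\rangle$. For $u$, take $\xi=(1,0,0)$. For $\cL u$, take $\xi=(c,\ b/\tau,\ Kd/\tau^2)$, which satisfies
\[
\|\xi\|\le K\sqrt{1+d/\tau^2+d^2/\tau^4}\le K(1+4dLP^2)\le K\big[1+8d(L-1)P^2\big].
\]
In either case put $a=eP\sqrt d\,\sup_x\|\xi(x)\|$. Lemma~\ref{lem:cover} with $\varepsilon=4^{-j}$ supplies the sets needed in \eqref{eq:chain}, with $\log|V_j|\le(16^j+1)\Gamma$. Thus $\log(|V_j||V_{j-1}|)\le\frac{19}{16}16^j\Gamma$. Since $5\sqrt{19/8}<8$,
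\[
\Rad\le a4^{-\nu}+8a\nu\sqrt{\Gamma/n}.
\]
For $n\ge16$, take $\nu=\lfloor\log_{16}n\rfloor-1$. Then $4^{-\nu}\le16/\sqrt n\le8\sqrt{\Gamma/n}$, and so
\[
\Rad\le8a\sqrt{\Gamma/n}\,\log_{16}n .
\]
This also holds for $2\le n<16$, where the right side is at least $a$. Since $e<\log16$, the right side is at most $8\Lambda(n)\sup_x\|\xi(x)\|$. \qed

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:prior}}

Put $s=\|u^*\|_{\cW^L}$. The letter $C$ denotes constants that depend only on $h$ and $L$; recall that $d,m\le h$.

\paragraph{Comparison with the zero network.}
Every $v$ in the unit ball of $\cW^l$ satisfies $|v|\le1$, $|v_{x_\alpha}|\le1$ and $|v_{x_\alpha x_\beta}|\le l-1$. This follows by induction, using the chain rule and differentiation under the integral. Hence $|g|\le s$ and $|f|\le2Kd^2Ls$. Since $\ell(0,y)\le4|y|$,
\[
\lambda\|\theta^*\|_\cP^2\le R_S(0)\le4(1+2Kd^2L)s .
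\]
The ratio $(1+2Kd^2L)/(1+2KC_\Omega)$ is bounded uniformly in $K$. Thus $\|\theta^*\|_\cP\le r:=C\sqrt s$ for every sample. If $s=0$, then $u_{\theta^*}=u^*=0$ and both gaps vanish, so assume $s>0$.

\paragraph{Complexity of a path-norm ball.}
Let $\mathcal F=\{u_\theta:\theta\in\Theta,\ \|\theta\|_\cP\le r\}$. For such a $\theta$, define
\[
\pi^0_j=1,\qquad\pi^l_i=\sum_j|W^l_{ij}|\pi^{l-1}_j,\qquad
U^l_{ij}=\frac{W^l_{ij}\pi^{l-1}_j}{\pi^l_i},\qquad
\sigma_\pi(y)=\int_0^y\sigma'(\pi a)\,da,
\]
again with $0/0=0$. Then $|U^l_{ij}|\le1$, $\pi^l_i\le1$ for $l<L$, and $\pi^L=\|\theta\|_\cP$. Since $\sigma(\pi y)=\pi\sigma_\pi(y)$, induction gives $z^l_i=\pi^l_iy^l_i$, where
\[
y^1=U^1x,\qquad y^{l+1}_i=\sum_jU^{l+1}_{ij}\,\sigma_{\pi^l_j}(y^l_j).
\]
So $u_\theta=rF_\omega$, where $F_\omega=(\pi^L/r)\,y^L$. The parameter $\omega=(U,\pi^1,\dots,\pi^{L-1},\pi^L/r)$ lies in a cube $[-1,1]^k$ with $k\le C$. The same recursion defines $F_\omega$ on the whole cube, and $F_0=0$.

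The function $\sigma_\pi(y)$ and its $y$-derivatives $\sigma'(\pi y)$ and $\pi\sigma''(\pi y)$ are Lipschitz in $(\pi,y)$ on bounded sets. The function $F_\omega$ and its $x$-derivatives up to order two are built from these by finitely many sums, products and compositions. They are therefore $C$-Lipschitz in $\omega$, uniformly on $\overline\Omega$. Grids of mesh $4^{-j}$ in the cube give sets $V_j$ for \eqref{eq:chain} with $\log|V_j|\le Cj$, where $a=Cr$ for $\mathcal F$ and $a=CKr$ for $\cL\mathcal F$. Letting $\nu\to\infty$ gives
\[
\Rad(\mathcal F;S)\le Cr/\sqrt n,\qquad\Rad(\cL\mathcal F;S)\le CKr/\sqrt n .
\]

\paragraph{The two gaps.}
Apply (F1) twice with $\delta/2$. With probability at least $1-\delta$,
\[
\sqrt{n_b}\,G_b(\theta^*)\le C\sqrt s+B\sqrt{\tfrac12\log(2/\delta)},\qquad
\sqrt{n_r}\,G_r(\theta^*)\le CK\sqrt s+B\sqrt{\tfrac12\log(2/\delta)} .
\]
Young's inequality gives $C\sqrt s\le0.4+C(h)s$ and $CK\sqrt s\le0.4+C(h,K)s^3$. The theorem follows because $0.4\le B(1-2^{-1/2})\sqrt{\log(2/\delta)}$, and $1\le8\log n$ for $n\ge2$. \qed

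\medskip
The proof in \cite{hu} uses the penalty $\|W^L\|_{1,\infty}^2$ in place of $\|\theta\|_\cP^2$. The argument above covers that version too, since $\|\theta\|_\cP\le\|W^L\|_{1,\infty}$ on $\Theta$.

\subsection{Proof of Theorem \ref{thm:post}}

For each pair of positive integer vectors $M,N$, apply (F1) and Lemma~\ref{lem:rad} to $\NN_{M,N}$ on the boundary sample and to $\cL\NN_{M,N}$ on the interior sample. Allow failure probability $\delta(M,N)/2$ in each application. Since $\sum_{k\ge1}1/(k(k+1))=1$, these probabilities sum to $\delta$. Every network belongs to the class given by its own rounded norms, and the theorem follows. \qed

\section{Related Work}

\subsection{Physics-Informed Neural Networks}

Propagating a value, a gradient and a Laplacian together is the Forward Laplacian method of Li et al.\ \cite{fl}, extended to general second-order operators in \cite{dof}. Dangel, M\"uller and Zeinhofer \cite{kfac} interpret this propagation as a larger network with shared weights. These works use it for computation and optimization. What we add is the scaling and the Lipschitz estimate of Lemma~\ref{lem:jet}. Inequality \eqref{eq:landau} is the usual first step in the proof of Landau's inequality \cite{landau}.

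\subsection{Rademacher Complexity of Neural Networks}

The sparsification in Lemma~\ref{lem:cover}, its iteration over layers, and the exponent $2/3$ come from Bartlett, Foster and Telgarsky \cite{bft}, who build on Maurey \cite{pisier} and Zhang \cite{zhang}. Wei and Ma \cite{weima} cover computational graphs augmented with Jacobians, in order to obtain data-dependent bounds. Rescaling neurons by their path norms goes back to \cite{nts} for the ReLU. The normalized activations $\sigma_\pi$ are those of Nakhleh and Nowak \cite{nn}.

\subsection{Theory on PINNs}

The two bounds reproved here, and the union bound over rounded norms, follow Hu et al.\ \cite{hu}. De Ryck and Mishra \cite{drm} use Lipschitz dependence on the parameters, as we do for the prior bound. That method pays a power of the width, so it does not give the posterior bound. Hashimoto and Iwata \cite{hi} obtain Koopman-operator bounds for variational PINNs. Their bounds involve determinants of the weights and diverge in the limit of pointwise residuals.

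\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{xpinn} A. D. Jagtap and G. E. Karniadakis. Extended physics-informed neural networks (XPINNs). \emph{Commun. Comput. Phys.} 28, 2020.
\bibitem{luo} T. Luo and H. Yang. Two-layer neural networks for partial differential equations: Optimization and generalization theory. arXiv:2006.15733.
\bibitem{hu} Z. Hu, A. D. Jagtap, G. E. Karniadakis and K. Kawaguchi. When do extended physics-informed neural networks (XPINNs) improve generalization? \emph{SIAM J. Sci. Comput.} 44, 2022. Numbering refers to arXiv:2109.09444.
\bibitem{bft} P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017. arXiv:1706.08498.
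\bibitem{fl} R. Li et al. Forward Laplacian: A new computational framework for neural network-based variational Monte Carlo. arXiv:2307.08214.
\bibitem{dof} R. Li et al. DOF: Accelerating high-order differential operators with forward propagation. arXiv:2402.09730.
\bibitem{kfac} F. Dangel, J. M\"uller and M. Zeinhofer. Kronecker-factored approximate curvature for physics-informed neural networks. arXiv:2405.15603.
\bibitem{ew} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. \emph{CSIAM Trans. Appl. Math.} 1, 2020.
\bibitem{mohri} M. Mohri, A. Rostamizadeh and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 1967.
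\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{landau} E. Landau. Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \emph{Proc. London Math. Soc.} (2) 13, 1914.
\bibitem{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{weima} C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. arXiv:1905.03684.
\bibitem{nts} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{nn} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{drm} T. De Ryck and S. Mishra. Error analysis for physics informed neural networks (PINNs) approximating Kolmogorov PDEs. arXiv:2106.14473.
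\bibitem{hi} Y. Hashimoto and T. Iwata. Unified generalization analysis for physics informed neural networks. arXiv:2605.13260.
\end{thebibliography}

\end{document}
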